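# A Fair-Bet Analysis of the Greedy Approach to Maximum *k*-Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the problem of choosing $k$ permitted subsets of a finite, nonnegatively weighted set so as to cover the greatest weight. Hochbaum and Pathria showed that if each of $k$ successive choices gains at least $\beta$ times the best available gain, where $0<\beta\le 1$, then the weight covered is at least $1-(1-\beta/k)^k>1-e^{-\beta}$ times the optimum. We give a proof that uses no induction, recurrence, or geometric series. The gains are staked on fair bets in reverse order, and the approximation factor is the probability of winning a bet. The same argument covers any number of stages and a different $\beta$ at each stage.

## INTRODUCTION

A natural way to cover a set with a limited number of subsets is to keep taking the subset that adds the most. When that subset is hard to find, one settles for an approximation. This paper gives a computation-free proof of the guarantee for this procedure, which is Theorem 1 of Hochbaum and Pathria [4]. The problem is as follows.

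INSTANCE: A finite set $U$ with weights $w(u)\ge 0$, a nonempty class $\mathcal R$ of subsets of $U$, and an integer $k\ge 1$.

OPTIMIZATION PROBLEM: Find $k$ members of $\mathcal R$, not necessarily distinct, whose union has the greatest weight.

As in [4], we take $\mathcal R$ to be closed under subsets, which does not change the optimum.

The guarantee for exact greedy choices goes back to Cornuéjols, Fisher, and Nemhauser [2] and to Nemhauser, Wolsey, and Fisher [6]. The usual proofs observe that each stage gives an upper bound on the optimum, and then combine these $k$ bounds by a calculation. In [4] a closed form is verified by induction. The simplest version known to us is the folklore recurrence for the remaining gap to the optimum (see, for example, [5]). Young [7] maintains a logarithmic invariant. Closest to our argument is that of Chakrabarty and Cote [1, Section 2.4]. In the spirit of the linear programming analysis in [6], they express the exact greedy value as $1-(1-1/k)^k$ times a weighted average of the upper bounds.

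We keep the initial observation and remove the calculation. In its place we use the classical fact that a gambler who starts with $a$, bets fairly, and cannot go into debt reaches $c>0$ with probability at most $a/c$ (see [3]). Our contribution is the betting strategy, which we have not seen used for this purpose. The simplification lies in the work needed to check the proof. In printed length it does not improve on the gap recurrence.

Section 1 contains the whole proof, and Section 2 applies it to submodular functions. Section 3 treats tightness and unequal stages, and compares the proof with the earlier ones.

## 1. THE ALGORITHM AND ITS GUARANTEE

Let $U_l$ be the set of elements still uncovered when stage $l$ begins, so that $U_1=U$. Stage $l$ chooses a possibly empty $A_l\in\mathcal R$ with $A_l\subseteq U_l$, and sets $U_{l+1}=U_l\setminus A_l$. We write

$$a_l=w(A_l),\qquad a(l)=a_1+\cdots+a_l,\qquad a(0)=0,$$

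and let $c(k)$ be the greatest weight that $k$ members of $\mathcal R$ can cover.

### 1.1. Exact and Approximate Greedy Choices

Fix $0<\beta\le1$. A run is *pseudo-greedy with parameter* $\beta$ if, at every stage $l$,

$$a_l\ge\beta\, w(S\cap U_l)\quad\text{for all } S\in\mathcal R. \tag{1}$$

It is *greedy* if this holds with $\beta=1$. We start with the standard observation.

LEMMA 1: If stage $l$ satisfies (1), then $c(k)\le a_1+\cdots+a_{l-1}+(k/\beta)\,a_l$.

PROOF: The elements covered before stage $l$ weigh $a_1+\cdots+a_{l-1}$. By (1), each of the $k$ optimal sets adds at most $a_l/\beta$ to them. □

THEOREM 1: Every pseudo-greedy run with parameter $\beta$ satisfies $a(k)\ge\alpha_k(\beta)\,c(k)$, where $\alpha_k(\beta)=1-(1-\beta/k)^k>1-e^{-\beta}$.

PROOF: Give a gambler $k$ purses containing $a_1,\ldots,a_k$. She stakes them one at a time, *last purse first*, on independent fair bets: with probability $\beta/k$ the stake is multiplied by $k/\beta$, and otherwise it is lost. She stops at her first win, or when no purse remains.

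Each purse is either untouched or staked fairly, so her expected final wealth is $a(k)$. If she wins with purse $l$, she leaves with $a_1+\cdots+a_{l-1}+(k/\beta)a_l$, which is at least $c(k)$ by Lemma 1. If she never wins, she leaves with nothing. Hence

$$a(k)\ \ge\ \Pr[\text{she wins a bet}]\cdot c(k)\ =\ \bigl(1-(1-\beta/k)^k\bigr)\,c(k).$$

The strict inequality holds because $0\le1-\beta/k<e^{-\beta/k}$. □

COROLLARY 1: Every greedy run satisfies $a(k)\ge\alpha_k(1)\,c(k)$, where $\alpha_k(1)=1-(1-1/k)^k>1-1/e$.

PROOF: This is the case $\beta=1$. □

The betting takes place after the run, so the $a_l$ are fixed numbers. No stopping theorem is needed. Whether purse $l$ is staked depends only on the bets on the other purses, so its final content has mean $a_l$, and we add these $k$ means.

## 2. APPLICATIONS

Theorem 1 has the same hypotheses and constant as its counterpart in [4], so it serves unchanged in the graph covering, packing, and location applications given there.

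Since the betting uses only Lemma 1 and $a_l\ge0$, it also proves the submodular bound of [6], with approximate choices allowed. Let $f$ be a nondecreasing submodular function on the subsets of a nonempty finite set $V$, with $f(\emptyset)=0$. Starting from $S_0=\emptyset$, let $S_l=S_{l-1}\cup\{v_l\}$, where the gain $a_l=f(S_l)-f(S_{l-1})$ is at least $\beta$ times the gain of any single element. If $|C|\le k$, then monotonicity and submodularity give

$$f(C)\le f(S_{l-1})+\sum_{v\in C}\bigl(f(S_{l-1}\cup\{v\})-f(S_{l-1})\bigr)\le a(l-1)+(k/\beta)a_l .$$

Any win therefore leaves the gambler with at least $f(C)$, and so $f(S_k)\ge\alpha_k(\beta)f(C)$.

## 3. FURTHER ANALYSIS OF THE BETTING ARGUMENT

We first check that the argument loses nothing in the worst case. We then recover two extensions from [4], and finally compare proofs. None of this is needed for Theorem 1.

### 3.1. Tightness of the Bound

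The proof gives equality when every win leaves the gambler with exactly $c(k)$. This can happen for every $k$ and $\beta$. We adapt the row-and-column example for $\beta=1$ that [4] credits to Dasgupta, Janardan, and Sherwani.

Put $p=\beta/k$ and $q=1-p$, with $q^0=1$. Let $U$ be an array with rows $0,\ldots,k$ and $k$ columns. Row $0$ has weight $q^k$ and row $l\ge1$ has weight $pq^{l-1}$, each divided equally among the columns. Let $\mathcal R$ consist of the subsets of single columns and the subsets of single rows other than row $0$.

CLAIM 1: Choosing rows $1,\ldots,k$ in order is a pseudo-greedy run with parameter $\beta$, and it has $a(k)=\alpha_k(\beta)\,c(k)$.

PROOF: Rows $1,\ldots,l$ together weigh $1-q^l$. Thus $w(U)=1$, and the columns give $c(k)=1$. At stage $l$ each column has uncovered weight $q^{l-1}/k$. Row $l$ weighs $\beta$ times this, and no later row is heavier than row $l$. So (1) holds, and $a(k)=1-q^k$. □

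### 3.2. Unequal Stages and $(1-\epsilon)$-Approximate Covers

Neither the number of purses nor the equality of the odds mattered. This gives the bound of Theorem 2 of [4], for any number of stages.

THEOREM 2: Suppose the algorithm runs for $m$ stages, and stage $l$ satisfies (1) with $\beta_l\in[0,1]$ in place of $\beta$. Then

$$a(m)\ \ge\ \Bigl(1-\prod_{l=1}^m(1-\beta_l/k)\Bigr)c(k)\ \ge\ \bigl(1-e^{-(\beta_1+\cdots+\beta_m)/k}\bigr)c(k).$$

PROOF: The gambler now has $m$ purses, and leaves those with $\beta_l=0$ untouched. She stakes the others as before, using probability $\beta_l/k$ and multiplier $k/\beta_l$ for purse $l$. Her final wealth is nonnegative and has mean $a(m)$. By Lemma 1 it is at least $c(k)$ after any win. She fails to win with probability $\prod_l(1-\beta_l/k)$, which gives the first inequality. The second follows from $1-x\le e^{-x}$. □

The next corollary is the logarithmic bound of Theorem 3 of [4].

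COROLLARY 2: For $0<\epsilon<1$, a pseudo-greedy run with parameter $\beta$ covers weight at least $(1-\epsilon)c(k)$ within $m=\lceil (k/\beta)\ln(1/\epsilon)\rceil$ stages.

PROOF: Apply Theorem 2, noting that $e^{-m\beta/k}\le\epsilon$. □

### 3.3. Comparison with Earlier Proofs

Again put $p=\beta/k$ and $q=1-p$. The gap proof introduces $g_l=c(k)-a(l)$ and rewrites Lemma 1 as $g_{l-1}-g_l\ge p\,g_{l-1}$. It rearranges this to $g_l\le q\,g_{l-1}$, obtains $g_k\le q^kc(k)$ by induction, and substitutes back.

The averaging proof multiplies the $l$th inequality of Lemma 1 by $pq^{k-l}$. It must then verify

$$\sum_{l=1}^k pq^{k-l}\bigl(a(l-1)+a_l/p\bigr)=a(k)
\qquad\text{and}\qquad
\sum_{l=1}^k pq^{k-l}=1-q^k. \tag{2}$$

Our gambler wins with purse $l$ with probability $pq^{k-l}$. Written out in full, her argument is therefore this same combination of inequalities, as is the unrolled recurrence. We claim no new inequality.

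The difference is that her argument never has to be written out. The first identity in (2) says that the bets are fair. The second says that she either wins once or loses $k$ times. Lemma 1 is used as it stands, with no rearrangement, no multipliers to find, and no bound to carry from stage to stage. The price is the use of independence and linearity of expectation.

## 4. SUMMARY

We have proved the guarantee $1-(1-\beta/k)^k$ for maximum $k$-coverage with nonnegative weights, for every $k\ge1$ and $0<\beta\le1$. The proof rests on one picture: the weight covered by the algorithm, gambled fairly, reaches the optimum unless $k$ bets in a row are lost, each having a chance $\beta/k$ of success.
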